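# Finding the Closest Ultrametric via the Closest Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ultrametric records the leaf-to-leaf distances of an evolutionary tree with a molecular clock, and fitting one to noisy data is NP-hard. Di Summa, Pritchard and Sanità proved that total multiplicative distortion can be approximated within a factor $O(\log n)$, for arbitrary positive distances on $n$ points, whether or not distances are allowed to shrink.

We give a short proof of this theorem that treats both models together. One linear program finds a nearly closest metric, and two averaging arguments round it to an ultrametric. The algorithm is deterministic, and the only outside fact we use is that linear programs can be solved in polynomial time. We also give a direct proof, without linear programming, of their ratio $O(1+(\rho-1)^{-1})$ for additive distortion, where $\rho>1$ is the least factor separating two distinct input distances.

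*Keywords:* ultrametric, approximation algorithm, metric embedding, cluster deletion

## 1. Introduction

Let $V$ be a set of $n\ge 2$ points and let $E=\binom V2$ be the set of their pairs, which we call *edges*. A non-negative function $m$ on $E$ is a *metric* if $m_{ij}\le m_{ik}+m_{kj}$ for all distinct $i,j,k$. It is an *ultrametric* if this remains true with the sum replaced by a maximum. Zero lengths are allowed, and we put $m_{ii}=0$.

In biology the points are species, and the times back to their most recent common ancestors form an ultrametric. Estimates of these times from sequence data need not even satisfy the triangle inequality. One therefore looks for an ultrametric that disagrees with the estimates as little as possible.

### 1.1. Problem description

The input is a non-negative rational function $d$ on $E$, not necessarily a metric. After scaling, we take its values to be integers. The cost of an ultrametric $u$ is one of the following:

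- its *multiplicative distortion* $\sum_e\max\{u_e/d_e,\ d_e/u_e\}$, for which $d$ must be positive, so that $d\ge1$;
- its *additive distortion* $\sum_e|u_e-d_e|$.

In the *unrestricted* model every ultrametric is feasible. In the *non-contractive* model only those with $u\ge d$ are feasible. We write $u^*$ for an optimal ultrametric in the problem at hand and $\mathrm{OPT}$ for its cost. An *$\alpha$-approximation algorithm* returns, in polynomial time, a feasible ultrametric of cost at most $\alpha\,\mathrm{OPT}$.

Let $H_n=1+\frac12+\dots+\frac1n\le 1+\ln n$. Let $\rho=\min\{d_e/d_f : d_e>d_f>0\}$, with $\rho=\infty$ if this set is empty.

### 1.2. Our results and techniques

The main theorem of Di Summa, Pritchard and Sanità [1, Theorems 7 and 11] is an $O(\log n)$-approximation for multiplicative distortion in both models. We reprove it with a deterministic algorithm of ratio $8H_n+2$ (Theorem 3). Sections 2 and 3 contain the whole proof.

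The proof in [1] discretizes the lengths and writes an integer program with one layer per length. It identifies each layer with an instance of Multicut in one model and of weighted correlation clustering in the other. These instances go to the algorithms of [2] and [3, 4], each of which solves a linear program and rounds it by region growing. Finally, the cost of merging the layers is bounded separately for each model.

We avoid these subproblems by observing that *lengthening an edge can only decrease the ratio $d_e/u_e$*. It therefore suffices to find a metric $m$ close to $d$, and then an ultrametric $u\ge m$ for which the single linear function $\sum_e u_e/d_e$ is small. The first task is a linear program. For the second, we order the points and then choose one radius per scale. Each choice is justified by the fact that a minimum is at most an average.

Section 4, which is independent of the rest, reproves the other principal bound of [1]. For additive distortion we obtain ratio $18+6(\rho-1)^{-1}$ in both models (Theorem 6), again with a single algorithm and no layers. Their 4-approximation for Cluster Deletion comes out as a special case, whereas in [1] it is an ingredient. We do not revisit the hardness, integrality gap or $\ell_p$ results of [1].

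### 1.3. Related work

Harb, Kannan and McGregor [5] gave an earlier ratio for multiplicative distortion, larger by a factor of order $\log(d_{\max}/d_{\min})$. We know of no proof of the $O(\log n)$ ratio other than the one in [1].

Optimizing over metrics and then embedding the solution is a classical strategy [6]. The embedding statement we need, Proposition 2, is due up to its constant to Fakcharoenphol, Rao and Talwar [7]; see also Bartal [8]. Our proof uses the partitions of Călinescu, Karloff and Rabani [9], and it follows [7, 9] in charging a separated edge to the first center that reaches it. There the centers come in random order, and the deterministic versions known to us use region growing or conditional expectations. We instead build the order greedily from last to first. This step is in the spirit of backwards analysis [10] and of the reverse greedy algorithm for $k$-median [11]. Giving each edge the largest scale at which it is separated is standard, and is also how [1] merges layers. What we add is the reduction to the closest metric and the greedy order.

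For additive distortion in the unrestricted model, Cohen-Addad et al. [12] obtained a ratio independent of $\rho$, which An et al. [13] lowered to less than 26. In that model their results are stronger than Theorem 6 when $\rho$ is near 1, and their proofs are much longer. Our pivot step is that of Ailon and Charikar [14], and our count over triangles adapts their analysis for distances in a bounded integer range. The pivot is chosen by averaging, as in van Zuylen and Williamson [15]. Our preprocessing is a local-ratio argument [16]. It extends from graphs to numerical data the approach to Cluster Deletion taken by Veldt [17] and Balmaseda et al. [18].

## 2. LP formulation

In this section and the next, distortion is multiplicative. The cost of giving edge $e$ length $m_e$ is the larger of the linear function $m_e/d_e$ and the convex function $d_e/m_e$. We replace the latter by its tangents at the points of
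$$Q=\{q\in\{1,2,4,\dots\} : q<2\max_e d_e\}.$$
This gives a linear program of polynomial size: minimize $\sum_e z_e$ subject to

$$m_{ij}\le m_{ik}+m_{kj}\qquad\text{for all distinct } i,j,k, \tag{1}$$

$$m_e\ge 1\qquad\text{for all } e, \tag{2}$$

$$z_e\ge m_e/d_e\qquad\text{for all } e, \tag{3}$$

$$z_e\ge d_e(2q-m_e)/q^2\qquad\text{for all } e \text{ and all } q\in Q. \tag{4}$$

In the non-contractive model we strengthen (2) to $m_e\ge d_e$. Nothing else depends on the model.

**Lemma 1.** *An optimal solution $(m,z)$ satisfies $\sum_e m_e/d_e\le\mathrm{OPT}$ and $\sum_e d_e/m_e\le 2\,\mathrm{OPT}$.*

*Proof.* Put $m'_e=\max\{u^*_e,1\}$ and $z'_e=\max\{m'_e/d_e,\ d_e/m'_e\}$. This pair is feasible, because $m'$ is an ultrametric and $(2q-x)/q^2\le 1/x$ for all $x>0$. Since $d\ge1$, the distortion of $m'$ is at most that of $u^*$. Hence $\sum_e z_e\le\mathrm{OPT}$, and (3) gives the first bound.

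For the second, we show that $d_e/m_e\le 2z_e$. If $m_e\ge d_e$, this follows from (3). Otherwise $1\le m_e<d_e$, so some $q\in Q$ satisfies $m_e\le q<2m_e$. Then (4) gives $z_e\ge d_e/q\ge d_e/(2m_e)$. □

## 3. $O(\log n)$-approximation for multiplicative distortion

It remains to round the metric upwards. For weights $w$ and a set $C$ of edges, write $w(C)=\sum_{e\in C}w_e$.

**Proposition 2.** *Given a rational metric $m$ with $m_e\ge1$ on every edge, and rational weights $w_e\ge0$, we can find in deterministic polynomial time an ultrametric $u\ge m$ with*
$$\sum_e w_eu_e\le 8H_n\sum_e w_em_e.$$

*Proof.* Let $W=\sum_e w_em_e$. By the distance from a point $v$ to an edge $ij$ we mean $\min\{m_{vi},m_{vj}\}$.

*Ordering the points.* We number the points backwards, for $k=n,n-1,\dots,1$. At step $k$ there are $k$ unnumbered points. Assign every edge of $E$ to a nearest unnumbered point, breaking ties arbitrarily. One of these $k$ points receives a set $E_k$ of edges with
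$$\sum_{e\in E_k}w_em_e\le W/k.$$
Call this point $v_k$. The unnumbered points at step $k$ are $v_1,\dots,v_k$. So $E_k$ contains every edge that is strictly nearer to $v_k$ than to each of $v_1,\dots,v_{k-1}$.

*Cutting at radius $r$.* For $r>0$, the *center* of a point $i$ is the first of $v_1,\dots,v_n$ at distance at most $r$ from $i$. It exists because $i$ itself qualifies. Let $C_r$ be the set of edges whose endpoints have different centers.

Suppose that $ij\in C_r$, and let $v_k$ be the earlier of the two centers. Then $v_k$ is within distance $r$ of exactly one of $i$ and $j$, and no earlier point is within distance $r$ of either. Thus $ij\in E_k$, and $r$ lies between $m_{v_ki}$ and $m_{v_kj}$. For fixed $k$ and $ij$, the triangle inequality confines such $r$ to an interval of length at most $m_{ij}$. Therefore
$$\int_0^\infty w(C_r)\,dr\ \le\ \sum_{k=1}^n\sum_{e\in E_k}w_em_e\ \le\ H_nW. \tag{5}$$

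*Choosing the radii.* For each scale $s\in\{\frac12,1,2,4,\dots\}$, choose $r(s)\in[s,2s)$ minimizing $w(C_{r(s)})$, and set
$$u_e=8\max\{s: e\in C_{r(s)}\}.$$
The maximum exists, since $C_r=E$ for $r<1$ and $C_r=\varnothing$ for $r\ge\max_e m_e$.

If $ij\in C_r$, then for every third point $k$ at least one of $ik$ and $kj$ is in $C_r$. So $u$ is an ultrametric. If $u_{ij}=8s$, then $i$ and $j$ share a center at radius $r(2s)<4s$, and so $m_{ij}<8s$. Thus $u\ge m$. By the choice of the radii and by (5),
$$\sum_e w_eu_e\ \le\ 8\sum_s s\,w(C_{r(s)})\ \le\ 8\sum_s\int_s^{2s}w(C_r)\,dr\ \le\ 8H_nW.$$

Only the scales $s\le\max_e m_e$ matter. For each of them it suffices to try $r=s$ and the values of $m$ in $[s,2s)$. Hence the construction takes polynomial time. □

The main theorem now follows.

**Theorem 3.** *Multiplicative distortion admits a deterministic $(8H_n+2)$-approximation algorithm for every positive input $d$, in both the unrestricted and the non-contractive model.*

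*Proof.* Solve the linear program and apply Proposition 2 to $m$ with $w_e=1/d_e$. The result $u$ is feasible, since in the non-contractive model $u\ge m\ge d$. By Lemma 1, its distortion is at most
$$\sum_e\frac{u_e}{d_e}+\sum_e\frac{d_e}{u_e}\ \le\ 8H_n\sum_e\frac{m_e}{d_e}+\sum_e\frac{d_e}{m_e}\ \le\ (8H_n+2)\,\mathrm{OPT}.\qquad\square$$

## 4. Additive distortion

Now $\mathrm{OPT}$ refers to additive distortion, and $d$ may have zero values. Put $K=1+(\rho-1)^{-1}$. Any two values $a>b$ of $d$ satisfy $b\le a/\rho$, and hence $a\le K(a-b)$.

Once again we relax and then round. The relaxation replaces each length $d_e$ by an interval $[\ell_e,h_e]$, subject to
$$\ell_{ij}\le\max\{h_{ik},h_{kj}\}\qquad\text{for all distinct } i,j,k. \tag{6}$$

### 4.1. Widening lengths to intervals

**Lemma 4.** *In polynomial time we can find functions $\ell\le d\le h$, taking only values of $d$, that satisfy (6) and $\sum_e(h_e-\ell_e)\le6\,\mathrm{OPT}$. In the non-contractive model we also have $\ell=d$.*

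*Proof.* Start from $\ell=h=d$ and visit each ordered triple $(i,j,k)$ of distinct points once. While it violates (6), increase $h_{ik}$ and $h_{kj}$ at unit speed. In the unrestricted model, simultaneously decrease $\ell_{ij}$ at unit speed. The duration is either the amount of the violation or half of it, so each visit is a single arithmetic update and all numbers have polynomial size. Intervals only widen, so a satisfied constraint stays satisfied.

Let $\Psi$ be the sum over all $e$ of the distance from $u^*_e$ to $[\ell_e,h_e]$. Initially $\Psi=\mathrm{OPT}$, and no term of $\Psi$ ever increases. Since $u^*$ is an ultrametric, as long as $(i,j,k)$ violates (6) we have
$$u^*_{ij}<\ell_{ij}\quad\text{or}\quad u^*_{ik}>h_{ik}\quad\text{or}\quad u^*_{kj}>h_{kj}.$$
The first alternative is impossible in the non-contractive model. So in either model $\Psi$ falls at rate at least 1, while the total width of the intervals grows at rate at most 3. The final total width is thus at most $3\,\mathrm{OPT}$.

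Finally, round every endpoint to the nearest value of $d$, breaking ties downwards. This map is non-decreasing and fixes each $d_e$. It therefore preserves (6), the inequalities $\ell\le d\le h$, and the equality $\ell=d$ when that holds. An endpoint of $[\ell_e,h_e]$ moves by at most its distance from $d_e$, so each width at most doubles. □

### 4.2. Pivoting

**Proposition 5.** *Let $0\le\ell\le h$ satisfy (6), and suppose that $a\le K(a-b)$ for any two values $a>b$ of $h$. In polynomial time we can find an ultrametric $u\ge\ell$, taking only values of $h$, with*
$$\sum_e(u_e-\ell_e)\le(K+1)\sum_e(h_e-\ell_e).$$

*Proof.* We use induction on the number of points, the case of one point being trivial. A *pivot* $v$ divides the points into *classes*: the set $\{v\}$, and the non-empty sets of the form $\{i\ne v:h_{vi}=r\}$. With $h_{vv}=0$, define
$$h^v_{ij}=\begin{cases}\max\{h_{vi},h_{vj}\}&\text{if $i$ and $j$ are in different classes,}\\ \min\{h_{ij},h_{vi}\}&\text{if they are in the same class.}\end{cases}$$
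Edges at $v$ keep their length, and $h^v\ge\ell$ by (6). Let $I_v$ be the total increase and $D_v$ the total decrease of lengths in passing from $h$ to $h^v$.

*Choosing the pivot.* Take a triangle with $h$-lengths $a\ge b\ge c$, and consider the effect of each of its vertices, as pivot, on the opposite side. If $a=b$, nothing changes. If $a>b$, the three effects are $a\to b$, $b\to a$ and $c\to a$. The decrease is then $a-b$, and the increases add up to at most $(a-b)+a\le(K+1)(a-b)$. Summing over triangles gives $\sum_vI_v\le(K+1)\sum_vD_v$. We may therefore fix a pivot $v$ with $I_v\le(K+1)D_v$.

*Constructing $u$.* Between classes, let $u=h^v$. Within the class $\{i\ne v:h_{vi}=r\}$ we have $h^v=\min\{h,r\}$, and $\ell\le r$ by (6). So $\ell$ and $h^v$ satisfy the hypotheses on this class, and we define $u$ there by induction. Then $u\ge\ell$, and $u$ takes only values of $h$. Every edge has $u_{ij}\le\max\{h_{vi},h_{vj}\}$, with equality between classes.

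We check that $u_{ij}\le\max\{u_{ik},u_{kj}\}$ when $i,j,k$ are not all in one class. By symmetry, assume that $j$ and $k$ are in different classes, so that $u_{kj}=\max\{h_{vk},h_{vj}\}$. If $i$ is in the class of $k$, then $h_{vi}=h_{vk}\le u_{kj}$. Otherwise $h_{vi}\le u_{ik}$. In both cases $u_{ij}\le\max\{h_{vi},h_{vj}\}\le\max\{u_{ik},u_{kj}\}$.

*Bounding the cost.* Let $g=\min\{h,h^v\}-\ell$. Then $g\ge0$ and $\sum_eg_e=\sum_e(h_e-\ell_e)-D_v$. Within classes $g=h^v-\ell$, so by induction the sum of $u-\ell$ over these edges is at most $K+1$ times the sum of $g$. Between classes, the sum of $u-\ell$ equals the sum of $g$ plus $I_v$. Hence
$$\sum_e(u_e-\ell_e)\ \le\ (K+1)\sum_eg_e+I_v\ \le\ (K+1)\sum_e(h_e-\ell_e).$$
Each point is chosen as a pivot at most once, so the recursion takes polynomial time. □

**Theorem 6.** *Additive distortion admits a deterministic $\big(18+6(\rho-1)^{-1}\big)$-approximation algorithm, in both the unrestricted and the non-contractive model.*

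*Proof.* Apply Proposition 5 to the output of Lemma 4. In the non-contractive model, $u\ge\ell=d$ as required. Since $|u_e-d_e|\le(u_e-\ell_e)+(h_e-\ell_e)$, the distortion is at most $(K+2)\sum_e(h_e-\ell_e)\le6(K+2)\,\mathrm{OPT}$. □

### 4.3. The special case of Cluster Deletion

Cluster Deletion asks for the fewest edges whose removal turns a graph $G$ into a disjoint union of cliques.

**Corollary 7.** *The algorithm of Theorem 6 gives a 4-approximation for Cluster Deletion.*

*Proof.* Let $d$ be 0 on the edges of $G$ and 1 elsewhere, so that $K=1$. Feasible deletions correspond, with equal cost, to 0-1 ultrametrics $u\ge d$. In the non-contractive model, each update in Lemma 4 raises two values of $h$ from 0 to 1. So the width grows at rate 2 and the final rounding does nothing, which gives $\sum_e(h_e-d_e)\le2\,\mathrm{OPT}$. Proposition 5 then returns a 0-1 ultrametric $u\ge d$ of cost at most $4\,\mathrm{OPT}$. □

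On these inputs our algorithm is essentially that of [17], whose ratio is improved to 3 in [18].

## 5. Open problems

In the non-contractive model, improving the order of the ratio in Theorem 3 would do the same for Multicut [1, Proposition 8]. Does the unrestricted model admit ratio $o(\log n)$?

The parameter $\rho$ enters Section 4 only through the change $c\to a$ in Proposition 5. Can a different rounding of the intervals avoid this loss? That would give a combinatorial constant-factor approximation for additive distortion in both models.
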